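# Tight Certificates for Capped Boosts in Quality-Aware Auto-Bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising platforms use additive boosts to steer auctions toward allocations that serve both advertisers and publishers. Yan et al. certify such boosts in single-slot auctions where bids are at most $\kappa$ times values and payments respect budgets. When the boost cap covers their margins of strength $c$, they guarantee a fraction $(c+1)/(c+1+\kappa)$ of the optimal quality-aware liquid welfare. We show that, under the same assumptions, the exact fraction is
$$\frac{c+1}{\max\{c+2,\ \kappa\}},$$
and that no boost rule with the same cap guarantees more in this auction. The bound follows from a certificate that holds for every cap and is never weaker than theirs. For single slots, the certificate is asymptotically exact in large markets, given the budgets and the data of the reference winners.

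We extend the guarantees to any number of slots with a *deferred boost*, which is switched on only from an advertiser's reference slot downward. In the budget and return-on-spend model of Deng et al., it attains their ratio $(c+1)/(c+2)$ with a cap that is smaller by a factor of up to $K$, the number of slots. When bids may be shaded arbitrarily, slot-independent boosts fixed before bidding need a cap of $\Omega(\log K)$ times the largest value to guarantee any constant fraction.

**Keywords:** online advertising, auto-bidding, boosted auctions, liquid welfare, position auctions

## 1 Introduction

Much of online advertising is sold to automated bidders that maximize value subject to spending constraints. Such a bidder can use cheap wins in one auction to pay for inefficient wins in another. A platform can counter this by adding a boost to the score of the advertiser it would like to seat. The boost is deducted from the winner's payment, so platforms cap it. How much welfare can a capped boost guarantee?

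Yan et al. [1] study this question for single-slot auctions in which welfare also includes the publisher's assessment of ad quality. They assume that bids are at most $\kappa$ times values and that payments respect budgets. Their main theorem gives the ratio $(c+1)/(c+1+\kappa)$ for boosts of strength $c$, less an additive penalty when the cap binds.

Three issues remain. The ratio falls as soon as $\kappa$ exceeds one, and no matching example is given. The penalty can exceed the optimal welfare, which leaves no guarantee. Finally, multiple slots are left open. The known multi-slot boosts for budgeted bidders [2] accumulate from slot to slot, so they quickly exhaust a cap.

In this work we address all three. Unless stated otherwise, we keep the two assumptions of [1]. Our contributions are:

- **The exact ratio.** When the cap covers the margins, the ratio is $(c+1)/\max\{c+2,\kappa\}$ (Theorem 1). This is strictly larger than the earlier ratio for every $\kappa>1$. At the values $c=2$, $\kappa=2.5$ used in [1], the constant rises from $0.545$ to $0.75$. In the single-slot auction, no boost under the same cap guarantees more, even if it is chosen after all bids are seen (Theorem 2).
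- **A certificate for every cap.** Theorem 1 gives an explicit bound in terms of the budgets and the reference winners' data. For single slots it is asymptotically attained, for every choice of these data, when the market is replicated (Theorem 3). If the cap is $\alpha$ times the largest value-plus-quality of a benchmark winner, the best single-slot guarantee is exactly $\alpha/\max\{\alpha+1,\kappa\}$ (Corollary 1 and Theorem 2).
- **Multiple slots under the same cap.** Our deferred-boost auction satisfies Theorem 1 for any number of slots. In the model of [2], which has return-on-spend constraints and no bid cap, it gives $(c+1)/(c+2)$ without accumulating boosts (Proposition 2). Under arbitrary bid shading, slot-independent boosts fixed before bidding give no constant guarantee with a cap independent of the number of slots (Theorem 4).

### 1.1 Related work

**Boosts in auto-bidding.** Aggarwal et al. [3] established the tight ratio $1/2$ for second-price auctions with auto-bidders; see [4] for a survey. Deng et al. [2] introduced benchmark-competitive boosts and proved the ratio $(c+1)/(c+2)$ for VCG position auctions with budget and return-on-spend constraints. Their paper and [1] are the closest to ours. From them we take the charging of displaced value to payments, the separate treatment of advertisers whose budgets bind, and the decomposition of a position auction into levels. Balseiro et al. [5] combine boosts with reserve prices under inaccurate value signals, in a model without budgets. We do not add reserve prices.

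**Liquid welfare and quality.** Liquid welfare is due to Dobzinski and Paes Leme [6]. Recent tight analyses cover standard auction formats with budgets [7] and sponsored shopping [8]. Deng et al. [9] study auto-bidding with user costs. Our quality term and our margins are those of [1].

**Slot-dependent rules.** Priorities that vary by slot appear in matching theory [10]. Our payments are Myerson's threshold payments [11], in the laddered form familiar from keyword auctions [12]. We are not aware of earlier use of the activation rule of Section 2.2 or of its payment property, Lemma 1.

Section 2 gives the model. Section 3 states the guarantees and their tightness. Section 4 applies them to boost design.

## 2 Three-Stakeholder Model with Multiple Slots

### 2.1 Slots, quality, and welfare

There are $n\ge2$ advertisers and a finite set $J$ of impressions. Impression $j$ has slot weights
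$$1\ge\pi_{j,1}\ge\dots\ge\pi_{j,n}\ge\pi_{j,n+1}=0,$$
of which at most $K$ are positive. In the *single-slot* case, $\pi_{j,1}=1$ and all other weights are zero.

An allocation $x$ ranks the advertisers on each impression, and $x_{ij}$ is the weight of the slot that $i$ receives on $j$. Per unit of weight, advertiser $i$ has commercial value $v_{ij}\ge0$ and publisher-assessed quality $q_{ij}\ge0$. We write $u_{ij}=v_{ij}+q_{ij}$. Her budget is $B_i\in(0,\infty]$. With $V_i(x)=\sum_jv_{ij}x_{ij}$, welfare is
$$\mathrm{Wel}(x)=\sum_i\min\{B_i,V_i(x)\}+\mathrm{Wel}_q(x),\qquad \mathrm{Wel}_q(x)=\sum_{i,j}q_{ij}x_{ij}.$$

Let $O$ be a welfare-optimal allocation. The platform protects a *reference allocation* $R$, which may be $O$ or any allocation it can compute. Let $r_j(i)$ be the rank of $i$ on $j$ under $R$, and let $y_{ij}=\pi_{j,r_j(i)}$. A pair $(i,j)$ with $y_{ij}>0$ is an *anchor*, and $\bar u$ is the largest $u_{ij}$ over anchors. In the single-slot case, $o(j)$ denotes the anchor advertiser of $j$.

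### 2.2 Allocation, payment, and bids

Advertisers submit bids $b_{ij}\ge0$. Each anchor has a *margin* $m_{ij}\in[0,Z_{\max}]$, where $Z_{\max}$ is the boost cap. All other margins are zero. The *protected score* is
$$h_{ij}=b_{ij}+q_{ij}+m_{ij}.$$

**The single-slot auction of [1].** Given boosts $z_{ij}\in[0,Z_{\max}]$, the highest score $b_{ij}+q_{ij}+z_{ij}$ wins. Ties go to the larger boost, then to the anchor, then by index. The winner $w$ pays
$$p_{wj}=[s_{(2),j}-q_{wj}-z_{wj}]^+,$$
where $s_{(2),j}$ is the second-highest score. This is at most $b_{wj}$. Losers pay nothing. The *canonical boost* gives the anchor her margin and gives everyone else zero.

**The deferred-boost auction.** The slots of impression $j$ are filled from the top. Round $\ell$ gives slot $\ell$ to the unseated advertiser with the highest score
$$b_{ij}+q_{ij}+m_{ij}\,\mathbf 1\{r_j(i)\le\ell\},\tag{1}$$
with ties going to the smaller reference rank. A boost thus helps an advertiser obtain her reference slot or a lower one. It does not apply in the rounds for higher slots.

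Let $\theta_{ij}(\ell)$ be the infimum of the nonnegative bids with which $i$ obtains one of the first $\ell$ slots, holding the other bids and all margins fixed. If she receives slot $\sigma_j(i)$, she pays
$$p_{ij}=\sum_{\ell=\sigma_j(i)}^{n}(\pi_{j,\ell}-\pi_{j,\ell+1})\,\theta_{ij}(\ell).\tag{2}$$
Every threshold in this sum is at most $b_{ij}$, so $p_{ij}\le b_{ij}x_{ij}$. With a single slot, this is exactly the auction of [1] under the canonical boost.

As in [1], we condition on the submitted bids and do not assume an equilibrium.

**Assumption 1 (Bounded bids and feasible spending).** For some $\kappa\ge1$, all bids satisfy $0\le b_{ij}\le\kappa v_{ij}$. Payments satisfy $\sum_jp_{ij}\le B_i$ for every $i$.

These are the bid cap and the budget constraint used in the proof of [1, Theorem 1].

## 3 Tight Welfare Guarantees under Boost and Bid Caps

The analysis in [1] charges lost welfare to revenue and then bounds revenue by $\kappa$ times welfare. An example shows why the two steps are not tight together.

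**Example 1 (Two kinds of rival).** Let $c=2$ and $\kappa=2.5$, with all qualities zero. An anchor with value and bid $1$ receives a boost of $2$. A rival who displaces her pays at least $3$, and so values the impression at no less than $1.2$. If the rival's budget leaves room for this value, welfare rises. If her other wins already fill her budget, one unit of welfare is lost. But then she contributes her whole budget to welfare, and that budget is at least $3$. The loss is at most one unit in four.

We therefore compare payments with welfare one advertiser at a time.

**Definition 1 (Certified outcome).** An outcome is *certified with margins $m$* if it comes from either

- the single-slot auction, with any boost satisfying $z_{o(j),j}-z_{ij}\ge m_{o(j),j}$ for all $j$ and all $i\ne o(j)$; or
- the deferred-boost auction with margins $m$.

The *standard margins of strength $c\ge0$* give each anchor
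$$m_{ij}=\min\{M_{ij},Z_{\max}\},\qquad M_{ij}=c\,u_{ij}+[v_{ij}-b_{ij}]^+.$$
The cap *covers* them if $M_{ij}\le Z_{\max}$ for every anchor.

With $R=O$ and standard margins, the first case is the class of capped benchmark-competitive boosts in [1].

Write $g_{ij}=[x_{ij}-y_{ij}]^+$ for the weight gained relative to the reference, and $d_{ij}=[y_{ij}-x_{ij}]^+$ for the weight lost. The next lemma is the only property of the auctions that our guarantees use.

**Lemma 1 (Displacement is paid for).** *For every certified outcome there are numbers $e_{ij}$ with $0\le e_{ij}\le\min\{p_{ij},\,b_{ij}g_{ij}\}$ such that, on every impression $j$,*
$$\sum_i(e_{ij}+q_{ij}g_{ij})\ \ge\ \sum_ih_{ij}d_{ij}.\tag{3}$$

For $0\le t\le1/\kappa$, define
$$\Phi(t)=\sum_i\min\Big\{\sum_jy_{ij}\min\{u_{ij},th_{ij}\},\ \ (1-t)B_i+\sum_jy_{ij}\min\{q_{ij},th_{ij}\}\Big\},\tag{4}$$
where $(1-t)B_i$ means $\infty$ if $B_i=\infty$. This function is concave and piecewise linear. Our certificate is its maximum $\Phi^*$ over $[0,1/\kappa]$. For $\eta>0$, also set
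$$\rho(\eta)=\frac{\eta}{\max\{\eta+1,\kappa\}}.$$

**Theorem 1 (Welfare certificate).** *Under Assumption 1, every certified outcome satisfies the following, for any reference $R$, any margins, and any number of slots.*

*(a) $\mathrm{Wel}(x)\ge\Phi^*$.*

*(b) For every $\eta>0$, with $\delta_{ij}=[u_{ij}-h_{ij}/\eta]^+$,*
$$\mathrm{Wel}(x)\ge\rho(\eta)\Big(\mathrm{Wel}(R)-\sum_{i,j}\delta_{ij}d_{ij}\Big),\qquad \Phi^*\ge\rho(\eta)\Big(\mathrm{Wel}(R)-\sum_{i,j}\delta_{ij}y_{ij}\Big).\tag{5}$$

*(c) If the margins are standard of strength $c$ and the cap covers them, then*
$$\mathrm{Wel}(x)\ \ge\ \frac{c+1}{\max\{c+2,\kappa\}}\,\mathrm{Wel}(R).$$

Appendix A proves the lemma and the theorem.

**Remark 1 (Relation to the bound of Yan et al.).** Take a single slot, $R=O$, standard margins, and $\eta=c+1$. The two lower bounds of [1, Theorem 1] are then the right-hand sides in (5), with $(c+1)/(c+1+\kappa)$ in place of $\rho(c+1)$. Whenever either earlier bound is positive, (5) improves it by the factor
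$$\frac{c+1+\kappa}{\max\{c+2,\kappa\}}.$$
This factor exceeds one for all $\kappa>1$, and it tends to two when $\kappa=c+2$ grows. Overbidding by a factor of up to $c+2$ does not lower the constant at all.

The freedom to choose $\eta$ lets us remove the additive penalty.

**Corollary 1 (A ratio for every positive cap).** *Under Assumption 1, suppose that $Z_{\max}\ge\alpha\bar u$ with $\alpha>0$, and that every anchor bids $b_{ij}\ge\gamma v_{ij}$ with $\gamma\in[0,1]$. Every outcome certified with standard margins of strength $c$ satisfies*
$$\mathrm{Wel}(x)\ge\rho\big(\min\{c+1,\alpha+\gamma\}\big)\,\mathrm{Wel}(R).$$

*Proof.* Consider an anchor. If $m_{ij}=M_{ij}$, then $h_{ij}\ge(c+1)u_{ij}$. Otherwise $h_{ij}\ge\gamma v_{ij}+q_{ij}+\alpha u_{ij}\ge(\alpha+\gamma)u_{ij}$. So the penalties in (5) vanish for $\eta=\min\{c+1,\alpha+\gamma\}$. ∎

The certificate also improves when quality is a large part of welfare or budgets are slack.

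**Corollary 2 (Quality and budget slack).** *Under the hypotheses of Theorem 1(c), if $c>0$ and $\kappa\le c+1$, then*
$$\mathrm{Wel}(x)\ \ge\ \mathrm{Wel}_q(R)+\sum_i\min\Big\{V_i(R),\frac{c}{c+1}B_i\Big\}.$$
*In particular, $\mathrm{Wel}(x)\ge\mathrm{Wel}(R)$ if $B_i\ge(1+1/c)V_i(R)$ for every $i$.*

*Proof.* Evaluate (4) at $t=1/(c+1)$, where $th_{ij}\ge u_{ij}\ge q_{ij}$ for every anchor. ∎

We next show that the ratios cannot be raised, even by boosts outside the certified class. In the following theorem $R=O$. The bids are part of the instance, so the boost may depend on all of them.

**Theorem 2 (No capped boost does better).** *Fix $\kappa\ge1$ and $\varepsilon>0$.*

*(a) For every $c\ge0$ there is a single-slot instance with $\kappa$-bounded bids and $Z_{\max}=\max_jM_{o(j),j}$ on which every boost in $[0,Z_{\max}]$ respects all budgets and gives $\mathrm{Wel}(x)\le(\rho(c+1)+\varepsilon)\mathrm{Wel}(O)$.*

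*(b) For every $\alpha>0$ there is a single-slot instance with $\kappa$-bounded bids and $Z_{\max}=\alpha\bar u$ on which every boost in $[0,Z_{\max}]$ respects all budgets and gives $\mathrm{Wel}(x)\le(\rho(\alpha)+\varepsilon)\mathrm{Wel}(O)$.*

Part (a) matches Theorem 1(c). Part (b) matches Corollary 1 with $\gamma=0$ and $c+1\ge\alpha$.

The certificate $\Phi^*$ is tight in a finer sense. In the single-slot case it depends only on $\kappa$ and the *anchor data*: the budgets, the anchor of each impression, and her value, quality, bid, and margin.

Given anchor data, form the *$N$-fold market* from $N$ disjoint blocks. Each block has one copy of each advertiser $i$, with budget $NB_i$. It also has $N$ copies of each impression, each anchored at that block's copy of the original anchor. Finally, add one *outsider*, who has an infinite budget and anchors nothing. The certificate of this market is $N^2\Phi^*$.

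**Theorem 3 (Exactness in large markets).** *Fix $\kappa\ge1$ and any single-slot anchor data with $\kappa$-bounded bids. In the $N$-fold market, the values, qualities, and bids of the non-anchor pairs can be chosen so that the outcome of the canonical boost satisfies Assumption 1 and*
$$\mathrm{Wel}(x)\le N^2\Phi^*+O(N).$$
*The implied constant depends only on the anchor data.*

The reference need not be optimal in the constructed market. A better large-market bound would therefore need further information, such as the rivals' values or the optimality of $R$. Appendix B proves Theorems 2 and 3.

## 4 Boost Design from the Certificate

### 4.1 The design problem

Margins are deducted from payments, so the platform wants small margins that still certify a welfare target. It need not use one common strength $c$.

**Proposition 1 (Cheapest certified margins).** *Fix the anchors' bids, the reference, and a target $W>0$. Minimizing a linear cost over margins in $[0,Z_{\max}]$ subject to $\Phi^*\ge W$ is a linear program with $O(n|J|)$ variables and constraints.*

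*Proof.* Since $\Phi(0)=0$, we may substitute $s=1/t$. Then $\Phi^*\ge W$ holds exactly when some $s\ge\kappa$ satisfies
$$\sum_i\min\Big\{\sum_jy_{ij}\min\{su_{ij},h_{ij}\},\ (s-1)B_i+\sum_jy_{ij}\min\{sq_{ij},h_{ij}\}\Big\}\ge sW.$$
The second entry is omitted when $B_i=\infty$. The left side is built from affine functions of $(s,m)$ by minima and nonnegative combinations. Replace each minimum by a variable bounded above by both of its entries. ∎

### 4.2 Bid-independent margins

The term $[v_{ij}-b_{ij}]^+$ in the standard margin rewards shading, as [1] observes. Consider instead the margins $c\,u_{ij}$, fixed together with $R$ before bidding.

In the deferred-boost auction, an advertiser's bid does not affect the rounds she loses before being seated. Raising it can therefore only seat her earlier. With the threshold payments (2), each impression's auction is then truthful for quasi-linear bidders without budgets [11], as is the boosted VCG auction of [2].

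**Proposition 2 (Bid-independent margins).** *Consider an outcome certified with anchor margins $m_{ij}=c\,u_{ij}\le Z_{\max}$ in which payments respect budgets. Suppose that each advertiser either bids $b_{ij}\ge v_{ij}$ on every impression or has $V_i(x)\ge B_i$.*

*(a) If bids are $\kappa$-bounded, then $\mathrm{Wel}(x)\ge\rho(c+1)\mathrm{Wel}(R)$.*

*(b) If there is no bid cap but every advertiser meets the return-on-spend constraint $\sum_jp_{ij}\le V_i(x)$, then $\mathrm{Wel}(x)\ge\frac{c+1}{c+2}\mathrm{Wel}(R)$.*

The proof is in Appendix A. Part (b) includes the behavior assumed in [2]. There, a bid multiplier is below one only if the budget is fully spent, and the return-on-spend constraint then gives $V_i(x)\ge B_i$.

**Remark 2 (Relation to the multi-slot bound of Deng et al.).** With budgets, [2, Theorem 5.1] obtains $(c+1)/(c+2)$ by requiring each reference winner's boost to exceed every lower-ranked advertiser's boost by $c$ times her value. With $K$ winners of unit value and at least one loser, this needs a cap of $cK$. Proposition 2(b) needs a cap of $c$. Under a common cap $Z$, the two guarantees are
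$$\frac{Z+K}{Z+2K}\qquad\text{and}\qquad\frac{Z+1}{Z+2}.$$
The first tends to $1/2$ as $K$ grows. The second does not depend on $K$.

### 4.3 The price of slot independence

One might hope to obtain a cap independent of $K$ from better ordinary boosts, which rank all advertisers once by $b_{ij}+q_{ij}+z_{ij}$. If the boosts are fixed before bidding and bids may be shaded freely, this is impossible.

**Theorem 4 (Slot-independent boosts need a growing cap).** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For every $Z>0$ there is an instance with one impression, unit values, zero qualities, and $K\le\exp(C_\varepsilon(Z+1))$ slots, in which every $z\in[0,Z]^n$ admits bids $b\in[0,1]^n$ such that ranking by $b_i+z_i$ gives*
$$\mathrm{Wel}(x)\le\varepsilon\,\mathrm{Wel}(O).$$
*All budgets are respected under any payment rule with $p_i\le b_ix_i$.*

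The proof is in Appendix C. On the same instance, deferred boosts with $R=O$ and the fixed margin $Z$ guarantee the fraction $Z/(Z+1)$ for all budget-respecting bids in $[0,1]$. This is Theorem 1(b) with $\kappa=1$ and $\eta=Z$. Theorem 4 does not cover boosts that depend on the bids, or the restricted bidding behavior of [2].

### 4.4 The operating point

Table 1 evaluates the proved guarantees at $c=2$, the strength used in [1]. We report no new experiments.

**Table 1.** Guaranteed fraction of $\mathrm{Wel}(O)$ for $R=O$ and $c=2$, when the cap covers the standard margins.

| $\kappa$ | 1 | 1.5 | 2.5 | 4 | 6 |
|---|---|---|---|---|---|
| Yan et al. [1], one slot | 0.750 | 0.667 | 0.545 | 0.429 | 0.333 |
| Theorem 1(c), any number of slots | 0.750 | 0.750 | 0.750 | 0.750 | 0.500 |

At $\kappa=2.5$, a target of $75\%$ needs $c=6.5$ under the earlier bound and $c=2$ under ours. If every budget is also at least $1.5\,V_i(O)$, Corollary 2 certifies full efficiency.

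Now let the cap bind, with $\alpha=0.5$. Corollary 1 gives $0.6$ if no anchor shades her bid, and $0.2$ for arbitrary shading. The earlier bound with the full cap penalty can be negative here. For example, let only one advertiser have positive values, with budget $1$, zero qualities, and $v=b=1$ on three impressions. Then $\mathrm{Wel}(O)=1$, while the penalties $\delta_{ij}$ at $\eta=3$ sum to $1.5$.

## 5 Conclusion

For $\kappa$-bounded bids and budget-respecting payments, we determined the best welfare guarantee of capped boosts in the single-slot auction of [1]. The underlying certificate is asymptotically exact for all single-slot anchor data, and margins can be optimized against it by linear programming. Deferred boosts carry the guarantees to position auctions without enlarging the cap.

As in [1, 2], the platform must know the values used to set its margins. We give no revenue guarantee, and we do not show that $\Phi^*$ is exact for multi-slot data. Inaccurate value signals and sharper bounds at equilibrium are natural next questions.

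## References

[1] H. Yan, Y. Huo, M. Lu, W. Ou, X. Shi, R. Shi, and X. Tang. Certified Boost Design for Quality-Aware Auto-Bidding. arXiv:2508.08772.

[2] Y. Deng, J. Mao, V. Mirrokni, and S. Zuo. Towards Efficient Auctions in an Auto-bidding World. WWW 2021. arXiv:2103.13356.

[3] G. Aggarwal, A. Badanidiyuru, and A. Mehta. Autobidding with Constraints. WINE 2019.

[4] G. Aggarwal et al. Auto-bidding and Auctions in Online Advertising: A Survey. arXiv:2408.07685, 2024.

[5] S. Balseiro, Y. Deng, J. Mao, V. Mirrokni, and S. Zuo. Robust Auction Design in the Auto-bidding World. NeurIPS 2021. arXiv:2111.02468.

[6] S. Dobzinski and R. Paes Leme. Efficiency Guarantees in Auctions with Budgets. ICALP 2014.

[7] T. Kroll, G. Schäfer, and A. Tsikiridis. Tight Liquid Welfare Guarantees for Auctions with Budgets. arXiv:2609.39532, 2026.

[8] P. Dütting, Y. Li, R. Paes Leme, K. Spendlove, and Y. Teng. Autobidding Equilibria in Sponsored Shopping. arXiv:2602.21966, 2026.

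[9] Y. Deng, J. Mao, V. Mirrokni, H. Zhang, and S. Zuo. Autobidding Auctions in the Presence of User Costs. WWW 2023.

[10] S. D. Kominers and T. Sönmez. Matching with Slot-Specific Priorities: Theory. *Theoretical Economics* 11(2), 2016.

[11] R. B. Myerson. Optimal Auction Design. *Mathematics of Operations Research* 6(1), 1981.

[12] G. Aggarwal, A. Goel, and R. Motwani. Truthful Auctions for Pricing Search Keywords. EC 2006.

## Appendix A. Proof of Theorem 1

Take the numbers $e_{ij}$ from Lemma 1, which is proved below. Let $k_{ij}=y_{ij}-d_{ij}$ be the reference weight that $i$ keeps, so that $x_{ij}=k_{ij}+g_{ij}$. Set
$$L_i=\min\{B_i,V_i(x)\},\qquad E_i=\sum_je_{ij},\qquad G_i=\sum_jv_{ij}k_{ij}.$$

For $t\in[0,1]$, inequality (3) gives
$$\sum_{i,j}q_{ij}g_{ij}\ \ge\ t\sum_{i,j}q_{ij}g_{ij}\ \ge\ t\sum_{i,j}h_{ij}d_{ij}-t\sum_iE_i.$$
Therefore
$$\mathrm{Wel}(x)\ \ge\ \sum_i\Big[L_i-tE_i+\sum_j(q_{ij}k_{ij}+th_{ij}d_{ij})\Big].\tag{6}$$

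**Part (a).** Let $t\le1/\kappa$. The bid cap gives $E_i\le\kappa\sum_jv_{ij}g_{ij}$, so $V_i(x)-tE_i\ge G_i$. The budget constraint gives $E_i\le B_i$, so $B_i-tE_i\ge(1-t)B_i$. Hence
$$L_i-tE_i\ \ge\ \min\{G_i,(1-t)B_i\}.\tag{7}$$
Substituting in (6) yields $\mathrm{Wel}(x)\ge\sum_iF_i(d)$, where
$$F_i(d)=\min\{G_i,(1-t)B_i\}+\sum_j(q_{ij}k_{ij}+th_{ij}d_{ij}).$$

Regard $F_i$ as a function of arbitrary $d_{ij}\in[0,y_{ij}]$, with $k_{ij}$ and $G_i$ defined from $d$ as above. It is the smaller of the two affine functions
$$\sum_j(u_{ij}k_{ij}+th_{ij}d_{ij})\qquad\text{and}\qquad(1-t)B_i+\sum_j(q_{ij}k_{ij}+th_{ij}d_{ij}).$$
Minimizing each one coordinate by coordinate gives the two entries in (4). Thus
$$\min_d\sum_iF_i(d)=\Phi(t),\tag{8}$$
which proves (a).

**Part (b).** Let $W_i=\min\{B_i,V_i(R)\}+\sum_jq_{ij}y_{ij}$, so that $\sum_iW_i=\mathrm{Wel}(R)$. Suppose that $\rho=\eta t\le1$. By the definition of $\delta_{ij}$, we have $th_{ij}\ge\rho(u_{ij}-\delta_{ij})$. Also
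$$\min\{B_i,G_i\}+\sum_jv_{ij}d_{ij}\ \ge\ \min\{B_i,V_i(R)\},$$
because $V_i(R)=G_i+\sum_jv_{ij}d_{ij}$. Together with $q_{ij}k_{ij}\ge\rho q_{ij}k_{ij}$, these give, for every $d$,
$$\rho\min\{B_i,G_i\}+\sum_j(q_{ij}k_{ij}+th_{ij}d_{ij})\ \ge\ \rho\Big(W_i-\sum_j\delta_{ij}d_{ij}\Big).\tag{9}$$

Choose $t=1/\max\{\eta+1,\kappa\}$. Then $t\le1/\kappa$ and $\rho=\rho(\eta)\le1-t$, so $F_i(d)$ is at least the left side of (9). Summing over $i$ at the realized $d$ gives the first inequality in (5). Summing at a minimizer in (8), and using $d_{ij}\le y_{ij}$, gives the second.

**Part (c).** Every anchor has $h_{ij}=\max\{b_{ij},v_{ij}\}+q_{ij}+cu_{ij}\ge(c+1)u_{ij}$. So the penalties in (5) vanish for $\eta=c+1$. ∎

**Proof of Lemma 1.** Fix an impression and omit its index.

*Single-slot auction.* If the anchor $o$ wins, take $e=0$. If $w\ne o$ wins, take $e_w=p_w\le b_w$ and all other entries zero. The second-highest score is at least the anchor's score, so
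$$e_w+q_w\ \ge\ b_o+q_o+z_o-z_w\ \ge\ h_o.$$
This is (3).

*Deferred-boost auction.* Call $i$ *promoted at level $\ell$* if $\sigma(i)\le\ell<r(i)$. Call $i'$ *demoted at level $\ell$* if $r(i')\le\ell<\sigma(i')$. We claim that every such pair satisfies
$$\theta_i(\ell)+q_i\ \ge\ h_{i'}.\tag{10}$$
This needs proof because $i$ may be seated before the boost of $i'$ becomes active.

Let $T_a$ be the set of all advertisers, seated or not, whose score (1) in round $a$ is at least $h_{i'}$. Only the advertiser of reference rank $a+1$ can change her score between rounds $a$ and $a+1$, and it does not fall. Hence $T_a\subseteq T_{a+1}$ and $|T_{a+1}\setminus T_a|\le1$.

Let $U_a$ count the members of $T_a$ who are unseated at the start of round $a$. If $U_a\ge1$, that round seats one of them. Thus $U_{a+1}\le[U_a-1]^++1$, so $U_a\le1$ implies $U_{a+1}\le1$.

Advertiser $i'$ belongs to $T_\ell$ and loses round $\ell$, which gives $U_\ell\ge2$. It follows that $U_a\ge2$ for all $a\le\ell$. For each such $a$, the $a-1$ earlier winners therefore lie in $T_a$, and
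$$|T_a|=(a-1)+U_a\ \ge\ a+1.$$

Now let $i$ bid any $\beta\ge0$ with $\beta+q_i<h_{i'}$. Since $\ell<r(i)$, her score in every round $a\le\ell$ is $\beta+q_i$. The set $T_a\setminus\{i\}$ has at least $a$ members, and their scores are unchanged. At most $a-1$ of them are seated before round $a$, so one of them outscores $i$ in that round. Thus $i$ obtains none of the first $\ell$ slots, which proves (10).

Put $\lambda_\ell=\pi_\ell-\pi_{\ell+1}\ge0$. Then $g_i$ is the sum of $\lambda_\ell$ over the levels at which $i$ is promoted, and $d_i$ is the sum over the levels at which she is demoted. Define
$$e_i=\sum_{\ell:\ \sigma(i)\le\ell<r(i)}\lambda_\ell\,\theta_i(\ell).$$
This is part of the sum (2), and each threshold in it is at most $b_i$. So $e_i\le\min\{p_i,b_ig_i\}$.

Both rankings put exactly $\ell$ advertisers in the first $\ell$ slots, so each level has equally many promoted and demoted advertisers. Pair them arbitrarily, multiply (10) by $\lambda_\ell$, and sum over pairs and levels. The result is (3). ∎

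**Proof of Proposition 2.** Lemma 1 and inequalities (6) and (9) do not use Assumption 1. Set $\eta=c+1$. Take $t=1/\max\{c+2,\kappa\}$ in part (a) and $t=1/(c+2)$ in part (b). In both cases $\rho=\eta t\le1-t$. It suffices to show that the $i$-th bracket in (6) is at least $\rho W_i$.

Suppose first that $V_i(x)\ge B_i$. Then $L_i-tE_i\ge(1-t)B_i\ge\rho B_i$. Her anchors have $h_{ij}\ge(c+1)q_{ij}$, so $th_{ij}\ge\rho q_{ij}$. The bracket is therefore at least $\rho(B_i+\sum_jq_{ij}y_{ij})\ge\rho W_i$.

Otherwise $i$ bids at least her values, so $\delta_{ij}=0$ on her anchors. By (9), it is enough to show that $L_i-tE_i\ge\rho\min\{B_i,G_i\}$. In part (a), this follows from (7). In part (b), the two spending constraints give $E_i\le L_i$, so $L_i-tE_i\ge\rho L_i\ge\rho\min\{B_i,G_i\}$. ∎

## Appendix B. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Set $(\beta,Z_{\max})=(1,c)$ in part (a) and $(\beta,Z_{\max})=(0,\alpha)$ in part (b). Let $\eta=\beta+Z_{\max}$. We may assume $\varepsilon\le1$.

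There are two advertisers, all qualities are zero, and $B_2=\infty$. On one *contested* impression, advertiser 2 has value $1$ and bids $\beta$. Advertiser 1 has value $(\eta+\varepsilon)/\kappa$ and bids $\eta+\varepsilon$. Under any boost, advertiser 2's score is at most $\eta$. So advertiser 1 wins and pays at most $\eta$.

*Case $\kappa>\eta+1$.* Use only this impression, and let $B_1=\infty$. The optimum seats advertiser 2 and has welfare $1$. The outcome has welfare $(\eta+\varepsilon)/\kappa\le\rho(\eta)+\varepsilon$.

*Case $\kappa\le\eta+1$.* This case adapts [2, Example 3.1]. Let $B_1=\eta$. Add $N$ impressions, each worth $\eta/N$ to advertiser 1 and nothing to advertiser 2, who bids zero on them.

- If $Z_{\max}>0$, advertiser 1 also bids zero on them, so she pays nothing there under any boost.
- If $Z_{\max}=0$, she bids her value. She again pays nothing, since the other score is zero.

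All budgets are respected. Advertiser 2 receives no value, so $\mathrm{Wel}(x)\le B_1=\eta$. The optimum gives the contested impression to advertiser 2 and the rest to advertiser 1, for welfare $\eta+1$. The ratio is at most $\eta/(\eta+1)=\rho(\eta)$.

It remains to check the cap. In part (a), the contested impression has $M=c$. Each added impression has $M=(c+1)\eta/N\le c$ for large $N$ if $c>0$, and $M=0$ if $c=0$. In part (b), $\bar u=1$ once $N\ge\eta$. ∎

**Proof of Theorem 3.** Write $v_j,q_j,h_j$ for the data of the anchor of $j$. A *configuration* $\omega=(T,S)$ consists of a set $T$ of advertisers with finite budgets and a set $S\subseteq J$. Define
$$A(\omega)=\sum_{i\in T}B_i+\sum_{j\notin S}\big(q_j+v_j\mathbf 1\{o(j)\notin T\}\big),\qquad D(\omega)=\sum_{j\in S}h_j-\sum_{i\in T}B_i.$$
Choosing an entry of each minimum in (4) amounts to choosing a configuration. Hence $\Phi(t)=\min_\omega\{A(\omega)+tD(\omega)\}$. By the minimax theorem, some distribution $\mu$ on configurations satisfies
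$$\Phi^*=\max_{0\le t\le1/\kappa}\mathbb E_\mu[A+tD]=\mathbb E_\mu A+\frac1\kappa\,[\mathbb E_\mu D]^+.\tag{11}$$

Give the blocks configurations $\omega_1,\dots,\omega_N$, using each $\omega$ a number of times within one of $N\mu(\omega)$. Then
$$\sum_aA(\omega_a)=N\,\mathbb E_\mu A+O(1),\qquad\sum_aD(\omega_a)=N\,\mathbb E_\mu D+O(1).$$
In a block with configuration $(T,S)$, *mark* the copies of the advertisers in $T$ and of the impressions in $S$.

Process the marked impressions in any order. Assign a copy of $j$ to a marked advertiser, from any block, who is not its anchor and has at least $h_j$ of her budget left. Deduct $h_j$ from what she has left. If no such advertiser exists, assign it to the outsider.

Give the assignee bid $h_j+1/N$, value $(h_j+1/N)/\kappa$, and quality zero on that impression. Give all other non-anchor pairs value, bid, and quality zero. Under the canonical boost, each marked impression goes to its assignee at price $h_j$. Each unmarked impression goes to its anchor at price zero. So Assumption 1 holds.

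We now bound the outsider's total payment $P$. Suppose she receives some impression. At that moment, every marked advertiser except possibly its anchor has less than $\max_jh_j$ left. There are at most $nN$ marked advertisers, and each has a budget of $O(N)$. So the total unspent marked budget is $O(N)$, both then and at the end. The total price of the marked impressions, minus the total marked budget, is $N\sum_aD(\omega_a)$. Therefore
$$P\le N^2[\mathbb E_\mu D]^++O(N).$$
This also holds if she receives nothing. She wins at most $N^2|J|$ impressions, so her value is at most $P/\kappa+O(N)$.

Each marked advertiser contributes at most her budget to welfare. Each unmarked advertiser in a block contributes at most the value of the unmarked impressions she anchors. Only unmarked impressions contribute quality. These contributions sum to at most $N\sum_aA(\omega_a)=N^2\mathbb E_\mu A+O(N)$. Adding the outsider's value and applying (11) completes the proof. ∎

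## Appendix C. Proof of Theorem 4

**The instance.** Set
$$N=\lceil5/\varepsilon\rceil,\qquad\Delta=\tfrac12N^{-N},\qquad L=\lceil N(Z/\Delta+1)\rceil.$$
For $s=1,\dots,L$, tier $s$ has $N^s$ slots of weight $N^{-s}$. Group $\Gamma_s$ has $N^s$ advertisers, each with value $1$, quality $0$, and budget $N^{-s}$. Seating each group in its own tier fills every budget, so $\mathrm{Wel}(O)=L$.

Let $n_s=N+\dots+N^s\le2N^s$, with $n_0=0$. Then $K=n_L\le2N^L\le\exp(C_\varepsilon(Z+1))$ for a suitable $C_\varepsilon$.

**The bids.** Fix $z$. Let $H_s$ consist of $2N^{s-1}$ members of $\Gamma_s$ with the highest boosts, and let $\zeta_s$ be the smallest boost in $H_s$. Note that $|H_s|\ge n_{s-1}$.

Call $s$ a *record* if $\zeta_s\ge\zeta_{s'}$ for all $s'>s$. The index $L$ is a record, and $\zeta$ is non-increasing along the records. If $f<s$ are consecutive records, say that $s$ is *linked to* $f$ when
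$$s-f\le N\qquad\text{and}\qquad\zeta_f-\zeta_s\le\Delta.$$

Put $\epsilon_s=N^{-L-N-s}$. For a record $s$, let $\tau_s=\zeta_f+\epsilon_s$ if $s$ is linked to some $f$, and let $\tau_s=\zeta_s+\epsilon_s$ otherwise. In both cases $\tau_s\ge\zeta_s+\epsilon_s$.

For each record $s$, every $i\in H_s$ bids $[\tau_s-z_i]^+$. Everyone else bids zero. Every bid is at most $\Delta+\epsilon_s\le N^{-N}\le1$.

**Budgets.** Advertisers who bid zero pay nothing. Consider $i\in H_s$ with a positive bid, so that her score is exactly $\tau_s$. If $s$ is not linked to an earlier record, she pays at most $\epsilon_s\le N^{-s}$.

If $s$ is linked to $f$, then $\tau_s<\zeta_f+\epsilon_f\le\tau_f$. So all members of $H_f$, at least $n_{f-1}$ advertisers, rank above her. Her slot has weight at most $N^{-f}\le N^{N-s}$. She pays at most $N^{-N}N^{N-s}=N^{-s}$, which is her budget.

**Welfare.** Call $s$ *displaced* if it is not a record, or if the next record is linked to it. In either case there is an $s'>s$ such that every member of $H_{s'}$ scores strictly above $\zeta_s$.

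The members of $\Gamma_s\setminus H_s$ score at most $\zeta_s$. Since $|H_{s'}|\ge n_s$, each of them receives weight at most $N^{-s-1}$. Each member of $H_s$ contributes at most her budget. A displaced group therefore contributes at most
$$2N^{s-1}\cdot N^{-s}+N^s\cdot N^{-s-1}=3/N.$$

Every other group contributes at most $1$. Its index is one of the following:

- the last record, $L$;
- a record followed by a gap of more than $N$ to the next record, which happens at most $L/N$ times;
- a record followed by a drop of more than $\Delta$ in $\zeta$, which happens at most $Z/\Delta$ times.

Hence, however ties are broken,
$$\mathrm{Wel}(x)\ \le\ \frac{3L}{N}+1+\frac LN+\frac Z\Delta\ \le\ \frac{5L}{N}\ \le\ \varepsilon\,\mathrm{Wel}(O).\qquad∎$$
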